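# Leaving the Span, One Row at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warmuth and Vishwanathan proved that linear combinations of $k$ embedded training instances have average square loss at least $1-\frac{k}{n}$ on the columns of an $n\times n$ Hadamard matrix, whatever the embedding. We prove this theorem by counting rows. A reflection moves the whole contribution of one training instance into a single row, and we delete that row. After $k$ such steps no predictions are left, but $n-k$ rows of labels are. The proof is self-contained and uses no singular values, orthonormal bases or projections, nor even the notion of rank.

## 1 Introduction

A kernel algorithm may choose its feature space freely, but it must assemble its weight vector from the instances it has seen. Warmuth and Vishwanathan (2005) showed that the freedom does not make up for the restriction. They let the rows of an $n\times n$ Hadamard matrix serve as instances and its columns as targets, so that each target merely reads off one feature. Their main result (their Theorem 4) is that after $k$ examples the square loss, averaged over instances and targets, is at least $1-\frac kn$ under every embedding.

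Without an embedding the reason is plain (Kivinen and Warmuth, 1997, Kivinen et al., 1997). The unseen instances are orthogonal to the seen ones, so the learner predicts zero on $n-k$ rows and pays for them in full. With an embedding, a single training instance can influence the predictions in every row, and this count appears to be lost.

In this paper we recover the count. Reflecting the labels and the predictions together does not change the loss, and the right reflection confines the influence of any one training instance to one row. *Each example therefore pays for at most one row.*

**Related Work:** The original proof invokes the Singular Value Decomposition (SVD) and the theorem of Eckart and Young (1936) on best low-rank approximation. The inequality at stake is classical: it gives the lower bound on the Kolmogorov width of an orthonormal system, which is usually traced to Kolmogorov et al. (1947). See Malykhin (2026) for a recent account.

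The simplest earlier proof that we know of projects the targets onto an orthonormal basis of the space of possible predictions. It appears in Barron (1993, Lemma 6) and Hsu et al. (2021, Theorem 29), and Hsu (2025) presents it with the application to kernel methods. Kamath et al. (2020) prove a similar bound. De Wolf (2005) gives related arguments for Hadamard matrices, which also start from an orthonormal basis. We compare our proof with the projection proof in Section 4.

Our one tool is old. Reflecting a vector onto a coordinate axis is the basic step of the triangularization of Householder (1958). Golub (1965) and Businger and Golub (1965) apply these reflections to both sides of a least squares problem, and unrolling our induction performs their reduction on the kernel matrix. What we contribute is the observation that this step, followed by deleting a row, already proves the lower bound. We have not seen the theorem proved this way, although an argument this elementary may be folklore.

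## 2 Hadamard Matrices and Reflections

A *Hadamard matrix* is a matrix $\mathbf H\in\{\pm1\}^{n\times n}$ with $\mathbf H\mathbf H^\top=n\mathbf I$. An *outer product* is a matrix $\mathbf b\mathbf a^\top$, where $\mathbf b$ and $\mathbf a$ are column vectors, possibly zero. We write $\|\mathbf M\|_F^2$ for the sum of the squared entries of $\mathbf M$, and $\mathbf e_j$ for the $j$-th coordinate vector.

Every vector $\mathbf b$ can be reflected onto the first axis. To see this, let $\mathbf u=\mathbf b-\|\mathbf b\|\,\mathbf e_1$ and

$$\mathbf Q=\mathbf I-\frac{2\,\mathbf u\mathbf u^\top}{\mathbf u^\top\mathbf u}\qquad(\mathbf Q=\mathbf I\ \text{ if }\mathbf u=\mathbf 0).$$

Since $\mathbf u^\top\mathbf u=2\,\mathbf u^\top\mathbf b$, we have $\mathbf Q\mathbf b=\mathbf b-\mathbf u=\|\mathbf b\|\,\mathbf e_1$. Multiplying out gives $\mathbf Q^\top\mathbf Q=\mathbf Q\mathbf Q^\top=\mathbf I$, so $\mathbf Q$ preserves the length of each column it is applied to.

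**Lemma 1.** *Let $\mathbf Y$ be a real matrix with $m$ rows and $\mathbf Y\mathbf Y^\top=c\,\mathbf I$. If $\mathbf P$ is a sum of $k<m$ outer products, then*

$$\|\mathbf Y-\mathbf P\|_F^2\ \ge\ c\,(m-k).$$

*Proof.* We use induction on $k$. For $k=0$ both sides equal $cm$. Otherwise let $\mathbf b\mathbf a^\top$ be one of the terms of $\mathbf P$, and multiply $\mathbf Y$ and every term on the left by the reflection that takes $\mathbf b$ to the first axis. This changes neither $\mathbf Y\mathbf Y^\top=c\,\mathbf I$ nor $\|\mathbf Y-\mathbf P\|_F$, and the chosen term now vanishes outside the first row. Delete that row from all the matrices. The norm does not increase, and the hypotheses now hold with $m-1$ rows and $k-1$ outer products, so induction gives the bound $c\,(m-k)$. ■

## 3 Each Example Pays for at Most One Row

Let $\mathbf x_1,\dots,\mathbf x_n$ be the rows of $\mathbf H$. Target $i$ gives instance $\mathbf x_j$ the label $H_{ji}$. The learner embeds the instances with a map $\phi$ and is trained on $k$ of them. When the labels come from target $i$, it outputs a weight vector $\mathbf w_i$, whose average square loss on all $n$ instances is

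$$\ell_i=\frac1n\sum_{j=1}^n\bigl(H_{ji}-\langle\phi(\mathbf x_j),\mathbf w_i\rangle\bigr)^2 .$$

**Theorem 1 (Warmuth and Vishwanathan, 2005, Theorem 4).** *Let $\phi$ map the rows of an $n\times n$ Hadamard matrix into any real inner product space, and let $\mathbf x_{j_1},\dots,\mathbf x_{j_k}$ be any $k$ of the rows. If each of $\mathbf w_1,\dots,\mathbf w_n$ is a linear combination of $\phi(\mathbf x_{j_1}),\dots,\phi(\mathbf x_{j_k})$, then*

$$\frac1n\sum_{i=1}^n\ell_i\ \ge\ 1-\frac kn .$$

As in the original theorem, the coefficients may depend on the target in any way, and the embedding may depend on the training rows. Only the embedding and the training rows must be common to all targets.

*Proof.* For $k=n$ the bound is zero, so let $k<n$. Write $\mathbf w_i=\sum_{t=1}^k a_{ti}\,\phi(\mathbf x_{j_t})$. The prediction on instance $j$ for target $i$ is

$$P_{ji}=\sum_{t=1}^k\langle\phi(\mathbf x_j),\phi(\mathbf x_{j_t})\rangle\;a_{ti}.$$

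Each summand is a function of $j$ times a function of $i$, so $\mathbf P$ is a sum of $k$ outer products. Lemma 1 with $c=m=n$ gives

$$\frac1n\sum_{i=1}^n\ell_i=\frac{\|\mathbf H-\mathbf P\|_F^2}{n^2}\ \ge\ \frac{n(n-k)}{n^2}=1-\frac kn.\qquad■$$

This completes the proof of the main theorem. The rest of this section recovers the statements that accompany it in Warmuth and Vishwanathan (2005).

The bound is attained by their memorizing learner, which takes $\phi(\mathbf x_j)=\mathbf e_j$ and $\mathbf w_i=\sum_t H_{j_t i}\,\mathbf e_{j_t}$. For this learner each outer product already occupies a single row, and the loss in that row is zero. A bias $\beta_i$ for each target adds the single outer product $\mathbf 1\boldsymbol\beta^\top$ to $\mathbf P$. It therefore costs one more row, and the bound becomes $1-\frac{k+1}{n}$.

Their Corollary 1, on arbitrary label matrices, also follows from Lemma 1. Its statement involves singular values, so here we do use the existence of the SVD. The last step is the summation by parts familiar from proofs of trace inequalities.

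**Corollary 1.** *If $\mathbf H$ in Theorem 1 is replaced by any real $n\times n$ matrix with singular values $s_1\ge\dots\ge s_n$, then $\frac1n\sum_i\ell_i\ge\frac1{n^2}\sum_{j>k}s_j^2$.*

*Proof.* Write $\mathbf H=\mathbf U\,\mathrm{diag}(s_1,\dots,s_n)\mathbf V^\top$ with $\mathbf U$ and $\mathbf V$ orthogonal. After multiplying $\mathbf H$ and $\mathbf P$ on the left by $\mathbf U^\top$, we may assume that the rows of $\mathbf H$ are orthogonal with lengths $s_1,\dots,s_n$. Let $r$ of these lengths be positive, and put $s_{r+1}=0$. For $j\le r$, write the squared length of row $j$ of $\mathbf H-\mathbf P$ as $s_j^2\rho_j$.

Fix $m\le r$. Keep the first $m$ rows of both matrices and divide row $j$ by $s_j$. The predictions remain a sum of $k$ outer products, so Lemma 1 with $c=1$ shows that $\rho_1+\dots+\rho_m\ge\max(m-k,0)$. Hence

$$\|\mathbf H-\mathbf P\|_F^2\ \ge\ \sum_{j=1}^r s_j^2\rho_j=\sum_{m=1}^r(s_m^2-s_{m+1}^2)\sum_{j=1}^m\rho_j\ \ge\ \sum_{m=k+1}^r(s_m^2-s_{m+1}^2)(m-k)=\sum_{j>k}s_j^2 .$$

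Dividing by $n^2$ finishes the proof. ■

## 4 Bases and Projections Are Not Needed

To make precise what has been saved, we restate the projection proof (Barron, 1993, Hsu, 2025) in its shortest form for this problem. Let $\mathbf h_i$ and $\mathbf p_i$ be the columns of $\mathbf H$ and $\mathbf P$.

1. The $\mathbf p_i$ lie in a subspace spanned by $k$ vectors. The Gram–Schmidt process gives this subspace an orthonormal basis $\mathbf u_1,\dots,\mathbf u_d$ with $d\le k$.
2. The projection theorem gives $\|\mathbf h_i-\mathbf p_i\|^2\ge n-\sum_{t}\langle\mathbf u_t,\mathbf h_i\rangle^2$.
3. Parseval's identity gives $\sum_i\langle\mathbf u_t,\mathbf h_i\rangle^2=n$ for each $t$. Summing Step 2 over $i$ and exchanging the sums shows that the total loss is at least $n^2-dn$.

This argument is also short for a reader who grants the three named results. It has three stages, however: it builds a basis by induction, finds the learner's best response to each target, and adds up the losses of those responses.

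The proof of Lemma 1 has one stage. Its induction is about as long as the one behind Step 1 alone, and when it ends the bound is proved. Gram–Schmidt must keep the vectors it has built and show that they are orthonormal and span the right space. We discard each training instance together with its row, so no such record is kept and linear dependence never has to be considered. The learner's best response is never determined either. The only inequality used is that a sum of squares does not increase when some of its terms are removed.

## 5 Conclusion

The lower bound for arbitrary embeddings holds for the same reason as the bound without an embedding: $k$ examples leave $n-k$ rows on which the learner predicts zero. An embedding can turn those rows into mixtures of the original instances, but it cannot reduce their number or their length.
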